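# A note on the optimal estimation of a quadratic functional in a GARCH-type model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the model $Z_t=X_t\xi_t$, where $\xi_t$ is a product of $\nu\ge1$ independent uniform variables, $X_t$ and $\xi_t$ are independent for each $t$, and $(Z_t)$ is $\beta$-mixing. We determine the minimax mean absolute error for estimating the integrated squared density of $X_t$ over Besov balls $B^s_{2,\infty}$ on $[0,1]$ with $s>1/2$. The rates, logarithms included, are obtained under summable mixing and under every polynomial mixing rate. Under summable mixing, the rate $n^{-1/2}$ is attainable if and only if $s>\nu+1/2$. This is the condition of Chesneau, Kachour and Navarro, whereas independent data only need $s\ge\nu+1/4$. The lower bounds persist when $(X_t)$ and $(\xi_t)$ are each i.i.d. We also find the minimax rates when $\xi_t$ is a causal innovation. Summable mixing of the observations alone then restores the rate of independent data.

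**Key words:** Quadratic functional estimation, Minimax lower bounds, GARCH-type model, Wavelets, Mixing dependence.

## 1. Introduction

Let $\nu$ be a positive integer and let $(Z_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of the form
$$Z_t=X_t\xi_t. \tag{1.1}$$
For each $t$, the variable $X_t$ has an unknown density $f$ on $[0,1]$, the variable $\xi_t$ is distributed as a product of $\nu$ independent uniform variables on $[0,1]$, and the two are independent. The problem is to estimate
$$Q_f=\int_0^1f^2(x)\,dx$$
from $Z_1,\dots,Z_n$ when $f$ has smoothness $s$.

For independent data, such problems show an elbow, discovered by Bickel and Ritov [2]. With noise of order $\nu$, the rate is $n^{-1/2}\vee n^{-4s/(4s+4\nu+1)}$, so the elbow is at $s=\nu+1/4$. See [3] for matching bounds with additive noise and [14] for upper bounds with multiplicative noise. For dependent data, upper bounds for quadratic functionals are given in [4], [10] and [13]. The closest work is that of Chesneau, Kachour and Navarro [5, Proposition 3]. They show that a wavelet plug-in estimator attains $n^{-1/2}$ in the model (1.1) if the $\beta$-mixing coefficients $\beta_m$ of $(Z_t)$ are summable and $s>\nu+1/2$. Their Remark 4 raises the question of removing the restriction on $s$.

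For independent data, the gap between $\nu+1/4$ and $\nu+1/2$ is closed by correcting the bias of the plug-in estimator. Since summable mixing preserves the usual variance bounds for density estimators [16], one might expect the same here. We show that this is false, and we identify the assumption that makes it true. Our results concern Besov balls $B^s_{2,\infty}$ with $s>1/2$.

- Under summable mixing, the condition $s>\nu+1/2$ is necessary, and a suitably tuned plug-in estimator is minimax on both sides of it. If $\beta_m\le Bm^{-a}$ with $1<a\le2$, the elbow is at $\nu+1/(2a)$. Theorem 1 gives the exact rate for every $a>0$. Its lower bounds hold even if $(X_t)$ and $(\xi_t)$ are each i.i.d.
- Suppose an estimator attains $n^{-1/2}$ at the uniform density, uniformly over summably mixing models. Then for $s<\nu+1/2$ it cannot beat the plug-in rate even on independent data (Proposition 2).
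- If $\xi_t$ is independent of $X_t$ and of the past, summable mixing of $(Z_t)$ gives the rate of independent data. Theorem 2 gives the exact rate in this causal model for every $a>0$ as well.

As far as we know, neither the lower bounds that exceed those of independent data nor the upper bounds matching them have appeared before.

Several tools are borrowed. Markov chains with long holding times are a classical source of extremal mixing examples [8]. Random sign priors come from [2] and [12], and Proposition 2 adapts the contamination idea of [11]. The upper bounds use sample splitting as in [2], Berbee's coupling [1] and a covariance inequality of Viennet [16]. That causal innovations reduce the effect of dependence was observed in [7] for densities and in [4] for linear functionals. Those papers assume that the hidden sequence is also weakly dependent, which we do not.

Section 2 collects facts on wavelets. Section 3 contains the estimator and the main theorem. Section 4 treats the plug-in estimator and the causal model. All proofs are in Section 5.

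## 2. Preliminaries on wavelets

### 2.1. Wavelet bases on $[0,1]$

Fix $s>1/2$ and an integer $r>\max(s,\nu)$. We use the boundary-corrected Daubechies multiresolution $(V_j)_{j\ge\tau}$ of [6], chosen of class $C^r$ and such that $V_\tau$ contains the polynomials of degree less than $r$. The space $V_j$ has an orthonormal basis $(\phi_{j,k})_{0\le k<2^j}$ with
$$\operatorname{supp}\phi_{j,k}\subset\{x:|2^jx-k|\le C\},\qquad \|\phi_{j,k}^{(l)}\|_\infty\le C2^{j(l+1/2)}\quad(l\le r).$$
We write $P_j$ for the projection on $V_j$ and $\|\cdot\|$ for the $\mathbb L_2$ norm.

### 2.2. Function space

Set
$$\|f\|_s^2=\|P_\tau f\|^2+\sup_{j\ge\tau}2^{2js}\|P_{j+1}f-P_jf\|^2 .$$
For $M>1$, let $\mathcal L^s(M)$ be the set of probability densities on $[0,1]$ with $\|f\|_s^2\le M$. This is the class of [5]. Note that $\|1\|_s=1$. Since $s>1/2$, the class is bounded in the supremum norm, and $Q_f\le2M$ on it. With $f_\tau=P_\tau f$ and $f_j=P_jf-P_{j-1}f\in V_j$ for $j>\tau$, we have
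$$\|f_j\|\le C2^{-js},\qquad \|f-P_Jf\|^2\le C2^{-2Js}. \tag{2.1}$$

For smooth $v$ and $K\ge1$, put $[v]_K=\sum_{l=0}^rK^{-l}\|v^{(l)}\|$. Jackson's inequality gives $\|v-P_jv\|\le C[v]_K\min\{1,(K2^{-j})^r\}$. Hence, for finite sums over $i\ge0$,
$$\|v\|_s\le CK^s[v]_K,\qquad \Big\|\sum_iv_i\Big\|_s\le C\max_i2^{is}[v_i]_{2^i}. \tag{2.2}$$

## 3. Estimator and result

### 3.1. Model

**Definitions.** The coefficient $\beta_m$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge m}$ and the product of their laws. We set $\beta_0=1$.

**Assumptions.** Fix $B>0$. For $a>0$, let $\mathcal P_a$ be the set of models (1.1) with
$$f\in\mathcal L^s(M),\qquad \beta_m\le Bm^{-a}\quad(m\ge1).$$
Let $\mathcal P_\Sigma$ be defined in the same way with the condition $\sum_{m\ge1}\beta_m\le B$. This is the setting of [5, Proposition 3]. Statements about "all $a$" include the index $a=\Sigma$.

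Let $\mathcal I_a\subset\mathcal P_a$ consist of the models in which:

- $(X_t,\xi_t)_{t\in\mathbb Z}$ is strictly stationary;
- $(X_t)$ is i.i.d. and $(\xi_t)$ is i.i.d.;
- each $X_t$ is independent of the whole sequence $(\xi_u)$, and each $\xi_t$ is independent of the whole sequence $(X_u)$.

Let $\mathcal P_{\rm ind}$ consist of the models with $f\in\mathcal L^s(M)$ and i.i.d. pairs $(X_t,\xi_t)$. For a class $\mathcal P$, the minimax risk is
$$R_n(\mathcal P)=\inf_{\hat Q}\sup_{\mathcal P}\mathrm E|\hat Q-Q_f| .$$
Finally, set
$$\varepsilon_n=\begin{cases}n^{-a/(a+1)}&\text{if }a<1,\\ \sqrt{\ln n/n}&\text{if }a=1,\\ n^{-1/2}&\text{if }a>1\text{ or }a=\Sigma.\end{cases}$$
Constants, including those implicit in $\asymp$, depend only on $s,M,B,\nu,a$ and the basis. Throughout, $n$ is large enough.

### 3.2. Estimator

As in [5], let $T$ be the $\nu$-th power of the operator $h\mapsto(zh(z))'$. If $U$ is uniform on $[0,1]$, the function $(zh(z))'$ evaluated at $xU$ has mean $h(x)$. By iteration,
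$$\mathrm E\,Th(x\xi_1)=h(x)\quad(0<x\le1),\qquad \mathrm E\,Th(Z_1)=\langle h,f\rangle. \tag{3.1}$$

Let $n'=\lfloor n/3\rfloor$ and $K=2^J$. Let $\hat\alpha_k^{(1)}$ and $\hat\alpha_k^{(2)}$ be the averages of $T\phi_{J,k}(Z_t)$ over the first $n'$ and the last $n'$ observations. We define
$$\tilde Q=\text{the point of }[0,2M]\text{ nearest to }\sum_{k=0}^{K-1}\hat\alpha_k^{(1)}\hat\alpha_k^{(2)}. \tag{3.2}$$

If $a=\Sigma$ or $a\le1$, we take $K\asymp\varepsilon_n^{-2/(2s+2\nu+1)}$. If $a>1$, we take $K^{2s+2\nu}\,\Xi(K)\asymp n$, where
$$\Xi(K)=K^{1/a}\ \ (1<a<2),\qquad \Xi(K)=\sqrt{K\ln K}\ \ (a=2),\qquad \Xi(K)=\sqrt K\ \ (a>2).$$

### 3.3. Result

**THEOREM 1.** *Let $\nu\ge1$, $s>1/2$, $M>1$ and $B>0$. For all $a$,*
$$R_n(\mathcal I_a)\asymp R_n(\mathcal P_a)\asymp\rho_n,$$
*where $\rho_n$ is given by the table below. The estimator $\tilde Q$ attains this rate.*

| Mixing | Elbow $s_*$ | $s<s_*$ | $s=s_*$ | $s>s_*$ |
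|---|---|---|---|---|
| $a=\Sigma$ or $a\le1$ | $\nu+\frac12$ | $\varepsilon_n^{4s/(2s+2\nu+1)}$ | $\varepsilon_n\ln n$ | $\varepsilon_n$ |
| $1<a<2$ | $\nu+\frac1{2a}$ | $n^{-2s/(2s+2\nu+1/a)}$ | $\sqrt{\ln n/n}$ | $n^{-1/2}$ |
| $a=2$ | $\nu+\frac14$ | $(\sqrt{\ln n}/n)^{4s/(4s+4\nu+1)}$ | $\sqrt{\ln n/n}$ | $n^{-1/2}$ |
| $a>2$ | $\nu+\frac14$ | $n^{-4s/(4s+4\nu+1)}$ | $n^{-1/2}$ | $n^{-1/2}$ |

Thus polynomial mixing preserves the rate of independent data for all $s>1/2$ if and only if $a>2$.

**REMARK 1.** The idea behind the case $a=\Sigma$ is as follows. Summable mixing allows a regime of stationary probability $n^{-1/2}$ that lasts about $\sqrt n$ steps. With constant probability, the sample does not meet this regime. If its mass lies in a window of width $1/K$, deconvolution turns it into a change of order $K^{2\nu+1}/n$ in $Q_f$. This is the size of the bias of the plug-in estimator.

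**REMARK 2.** The bounds are minimax, and the least favourable models depend on $n$. The estimator $\tilde Q$ uses $s$, $a$ and $M$. We do not determine the rates for $s\le1/2$.

## 4. Applications and complements

### 4.1. The plug-in estimator under summable mixing

**Estimator.** Let $\hat\alpha_k$ be the average of $T\phi_{J,k}(Z_t)$ over the whole sample, and let $\hat Q_{\rm pl}=\sum_k\hat\alpha_k^2$. The estimator of [5, Proposition 3] is $\hat Q_{\rm pl}$ with $K\asymp n^{1/(4\nu+2)}$.

**Result.** The first proposition shows that their smoothness condition is exact.

**PROPOSITION 1.** *Let $s>1/2$. Then*
$$R_n(\mathcal P_\Sigma)\asymp\begin{cases}n^{-2s/(2s+2\nu+1)}&\text{if }s<\nu+1/2,\\ n^{-1/2}\ln n&\text{if }s=\nu+1/2,\\ n^{-1/2}&\text{if }s>\nu+1/2.\end{cases}$$
*The estimator $\hat Q_{\rm pl}$ attains this rate with $K\asymp n^{1/(2s+2\nu+1)}$. If $s\ge\nu+1/2$, it also attains it with $K\asymp n^{1/(4\nu+2)}$.*

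The classes $\mathcal L^s(M)$ grow as $s$ decreases. So no estimator attains $n^{-1/2}$ uniformly for any $s\le\nu+1/2$, which answers [5, Remark 4] for this model.

One could still hope for an estimator that keeps the guarantee of [5] and does better when the data happen to be independent. The next result excludes this.

**PROPOSITION 2.** *Let $1/2<s<\nu+1/2$. There is $c>0$ such that every estimator $\hat Q$ satisfies*
$$\sup_{\mathcal I_\Sigma,\ f\equiv1}\mathrm E|\hat Q-1|+\sup_{\mathcal P_{\rm ind}}\mathrm E|\hat Q-Q_f|\ \ge\ c\,n^{-2s/(2s+2\nu+1)} .$$

If the first term is $O(n^{-1/2})$, the second is therefore at least of the order of the plug-in rate. This is polynomially larger than $R_n(\mathcal P_{\rm ind})$, which is given in Theorem 2.

**REMARK 3.** For $1/2<s\le\nu+1/2$, the lower bounds of Propositions 1 and 2 survive the additional assumption that the density of $(Z_0,Z_m)$ differs from the product of its marginals by a uniformly bounded function. This is the Castellana–Leadbetter-type condition (4.4) of [5].

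### 4.2. The causal model

**Model.** Let $\mathcal C_a\subset\mathcal P_a$ consist of the models in which each $\xi_t$ is independent of $\sigma(X_u,\,u\le t;\ \xi_u,\,u<t)$. This is the innovation structure of ARCH and stochastic volatility models. No mixing condition is placed on $(X_t)$.

**Result.** Causality removes the effect of summable dependence.

**THEOREM 2.** *Let $\nu\ge1$, $s>1/2$, $M>1$ and $B>0$. For all $a$,*
$$R_n(\mathcal C_a)\asymp\rho_n^{\rm c}:=\varepsilon_n\vee n^{-4s/(4s+4\nu+1)},$$
*and (3.2) attains this rate with $K\asymp(\rho_n^{\rm c})^{-1/(2s)}$. Moreover,*
$$R_n(\mathcal P_{\rm ind})\asymp R_n(\mathcal C_\Sigma)\asymp n^{-1/2}\vee n^{-4s/(4s+4\nu+1)}.$$

So causality lowers the threshold of [5] from $s>\nu+1/2$ to exactly $s\ge\nu+1/4$. By Theorem 1, assuming that the innovations are i.i.d. does not lower it at all.

## 5. Proofs

The letters $C$ and $c$ denote positive constants, which may differ between occurrences.

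### 5.1. Upper bounds

Put
$$S_t(h)=\sum_{i=1}^t\big(Th(Z_i)-\langle h,f\rangle\big),$$
and define $W\in V_J$ by $\langle W,h\rangle=S_{n'}(h)/n'$ for $h\in V_J$.

Let $q=\lceil n'^{\,1/(a+1)}\rceil$ if $a<1$, and $q=n'$ otherwise. Write $n'=Nq+\ell$ with $0\le\ell<q$. The sequence $(\beta_m)$ is nonincreasing, so $\beta_m\le B/m$ in $\mathcal P_\Sigma$. In every class we therefore have
$$N\beta_q\le C,\qquad \beta_{n'}\le C\varepsilon_n,\qquad \sum_{m=0}^q\beta_m\le Cn\varepsilon_n^2,\qquad\sum_{i\ge0}\beta_{2^i}^{1/2}\le C. \tag{5.1}$$
Define a symmetric nonnegative operator $\Gamma$ on $V_J$ by
$$\langle\Gamma h,h\rangle=q^{-1}\big(\mathrm ES_q(h)^2+\mathrm ES_\ell(h)^2\big).$$

We use Berbee's lemma [1] in the following form. On an enlarged probability space, a random vector $Y$ has a copy $Y^*$ that is independent of a given random vector $Y'$ and satisfies $\mathrm P(Y\ne Y^*)=\beta(Y,Y')$. Applying this successively, blocks of observations separated by gaps of length $q$ can be replaced by independent copies, each differing from the original with probability at most $\beta_q$ (see [16]).

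**LEMMA 1.** *In every class $\mathcal P_a$,*
$$\mathrm E|\tilde Q-Q_f|\le C\Big(\varepsilon_n+K^{-2s}+n^{-1/2}\langle\Gamma P_Jf,P_Jf\rangle^{1/2}+n^{-1}(\operatorname{tr}\Gamma^2)^{1/2}\Big).$$

**Proof.** Let $\Pi$ be a linear map from $V_J$ to a Euclidean space. Split $n'\Pi W$ into $N$ block sums $Y_1,\dots,Y_N$ of length $q$ and a remainder of length $\ell$. Couple the odd blocks and the even blocks separately. By the Cauchy–Schwarz inequality,
$$\mathrm E\Big|\sum_iY_i\Big|\le2\big(\sqrt N+N\sqrt{\beta_q}\big)(\mathrm E|Y_1|^2)^{1/2}\le C(N\,\mathrm E|Y_1|^2)^{1/2}.$$
Adding the remainder gives
$$\mathrm E|\Pi W|\le C\big(n^{-1}\operatorname{tr}(\Pi\Gamma\Pi^*)\big)^{1/2}. \tag{5.2}$$

The loss is at most $2M$, so treating the two subsamples as independent costs at most $2M\beta_{n'}$. Let $W'$ be an independent copy of $W$. Before truncation, the error is then
$$\langle W+W',P_Jf\rangle+\langle W,W'\rangle-\|f-P_Jf\|^2 .$$
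Use (5.2) for the first term and (2.1) for the last. For the middle term, apply (5.2) conditionally on $W'$, and then with $\Pi=\Gamma^{1/2}$:
$$\mathrm E|\langle W,W'\rangle|\le Cn^{-1/2}\,\mathrm E\|\Gamma^{1/2}W'\|\le Cn^{-1}(\operatorname{tr}\Gamma^2)^{1/2}.\qquad\square$$

**LEMMA 2.** *There are functions $w_{j,k}\ge0$ such that, for $h=\sum_ky_k\phi_{j,k}$,*
$$(Th)^2\le C2^{2j\nu}\sum_ky_k^2w_{j,k},\qquad \sum_kw_{j,k}\le C2^j,\qquad \sup_{0<x\le1}\mathrm Ew_{j,k}(x\xi_1)\le C. \tag{5.3}$$
*There are also functions $0\le b_m\le1$ with $\mathrm Eb_m(Z_0)\le\beta_m$ such that, for all $h\in V_J$,*
$$\langle\Gamma h,h\rangle\le8\sum_{m=0}^{q-1}\mathrm E\big[b_m(Z_0)\,Th(Z_0)^2\big]. \tag{5.4}$$

**Proof.** Take $w_{j,k}(z)=2^j(z+2^{-j})^2$ on the support of $\phi_{j,k}$, and zero elsewhere. The function $Th$ is a linear combination of the functions $z^lh^{(l)}(z)$ with $l\le\nu$. On the support of $\phi_{j,k}$, since $\nu\ge1$,
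$$|T\phi_{j,k}(z)|\le C2^{j/2}(1+2^jz)^\nu\le C2^{j\nu}w_{j,k}(z)^{1/2}.$$
The supports have bounded overlap, which gives the first two bounds in (5.3).

The density of $-\ln\xi_1$ is at most 1, so the density of $x\xi_1$ at $z$ is at most $1/z$. Hence $x\xi_1$ falls in the support of $\phi_{j,k}$ with probability at most $C/(1+k)$. On that support, $w_{j,k}\le C(1+k)^22^{-j}$. This proves the third bound.

Inequality (5.4) is that of [16], and we recall the argument. Let $\mu$ be the law of $(Z_0,Z_m)$ minus the product of its marginals. Let $4b_m$ be the density, with respect to the law of $Z_0$, of the sum of the two marginals of $|\mu|$. Then $b_m\le1$ and $\mathrm Eb_m(Z_0)\le\beta_m$. For bounded $H$, the inequality $|H(x)H(y)|\le(H(x)^2+H(y)^2)/2$ gives
$$|\mathrm{Cov}(H(Z_0),H(Z_m))|\le2\mathrm E[b_m(Z_0)H(Z_0)^2].$$
Set $b_0=1$ and sum the covariances. $\square$

**Proof of the upper bounds in Theorem 1.** Put $\mu_{j,k,m}=\mathrm E[b_m(Z_0)w_{j,k}(Z_0)]$. By (5.3),
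$$\mu_{j,k,m}\le C\min(1,2^j\beta_m),\qquad \sum_k\mu_{j,k,m}\le C2^j\beta_m. \tag{5.5}$$
Let $\mu_k=\sum_{m<q}\mu_{J,k,m}$. By Lemma 2, $\Gamma\le CK^{2\nu}\operatorname{diag}(\mu_k)$ as quadratic forms. Hence
$$\operatorname{tr}\Gamma\le CK^{2\nu}\sum_k\mu_k,\qquad \operatorname{tr}\Gamma^2\le CK^{4\nu}\sum_k\mu_k^2. \tag{5.6}$$
Since $P_Jf=\sum_{j\le J}f_j$, Minkowski's inequality with (2.1) and (5.3)–(5.5) gives
$$\langle\Gamma P_Jf,P_Jf\rangle\le C\sum_{m<q}\Big(\sum_{j\le J}2^{j(\nu-s)}\min(1,2^j\beta_m)^{1/2}\Big)^2. \tag{5.7}$$

*Case $a=\Sigma$ or $a\le1$.* By (5.1), (5.5) and (5.6),
$$(\operatorname{tr}\Gamma^2)^{1/2}\le\operatorname{tr}\Gamma\le CK^{2\nu+1}n\varepsilon_n^2.$$
In (5.7), bound the minimum by $2^j\beta_m$. Lemma 1 then bounds the risk by
$$C\Big(K^{-2s}+K^{2\nu+1}\varepsilon_n^2+\varepsilon_n\sum_{j\le J}2^{j(\nu+1/2-s)}\Big). \tag{5.8}$$
With $K\asymp\varepsilon_n^{-2/(2s+2\nu+1)}$, this is the first row of the table.

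*Case $a>1$.* We have $\sum_l\min(1,K\beta_l)\le CK^{1/a}$. So (5.5) yields
$$\sum_k\mu_k^2\le2\sum_{l\le m}\sum_k\mu_{J,k,l}\,\mu_{J,k,m}\le CK\sum_{m\ge1}m^{-a}\min(m,K^{1/a})\le C\,\Xi(K)^2 .$$
The last term in Lemma 1 is thus at most $CK^{2\nu}\Xi(K)/n\asymp K^{-2s}$.

Minkowski's inequality in $m$, applied to (5.7), bounds the third term in Lemma 1 by
$$Cn^{-1/2}\sum_{j\le J}2^{j(\nu+1/(2a)-s)} .$$
If $s>s_*$, or if $s=s_*$ and $a>2$, this is at most $Cn^{-1/2}$. If $s<s_*$, it is at most $Cn^{-1/2}K^{s_*-s}\le CK^{-2s}$.

There remains the case $s=\nu+1/(2a)$ with $1<a\le2$. For $m\ge1$, the terms of the inner sum in (5.7) are at most $C2^{-j/(2a)}\min(1,2^jm^{-a})^{1/2}$. These bounds increase geometrically until $2^j\asymp m^a$ and then decrease geometrically. Therefore (5.7) is at most
$$C+C\sum_{m\ge1}\min\big(m^{-1},K^{1-1/a}m^{-a}\big)\le C\ln K .$$
This gives the remaining entries of the table. $\square$

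**Proof of Proposition 1.** The rate is the case $a=\Sigma$ of Theorem 1. Define $W$ and $\Gamma$ with $n'=q=n$. Then
$$\hat Q_{\rm pl}-Q_f=\|W\|^2+2\langle W,P_Jf\rangle-\|f-P_Jf\|^2,$$
and $\Gamma/n$ is the covariance operator of $W$. In particular, $\mathrm E\|W\|^2=\operatorname{tr}\Gamma/n$. So (5.8) also bounds the risk of $\hat Q_{\rm pl}$, and it remains to substitute the two choices of $K$. $\square$

**LEMMA 3.** *In $\mathcal C_a$, if $j\le J$ and $h_1,\dots,h_d$ are orthonormal in $V_j$, then*
$$\sum_{i=1}^d\langle\Gamma h_i,h_i\rangle\le C\big(d\,2^{2j\nu}+2^jn\varepsilon_n^2\big).$$

**Proof.** Let $h=(h_1,\dots,h_d)$. The quantity $|h(x)|^2$ is the maximum of $g(x)^2$ over unit vectors $g$ in the span of the $h_i$. Hence $|h(x)|^2\le C2^j$.

For an interval $I$ of integers, write
$$S_I=\sum_{t\in I}\big(Th(Z_t)-\mathrm ETh(Z_t)\big)=M_I+R_I,\qquad M_I=\sum_{t\in I}\big(Th(Z_t)-h(X_t)\big).$$
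Then $|R_I|\le C|I|2^{j/2}$. By causality and (3.1), the summands of $M_I$ are martingale differences. By (5.3), each of their coordinates is bounded by $C2^{j(\nu+1/2)}$ and has conditional variance at most $C2^{2j\nu}$. In particular,
$$\mathrm E|S_I|^2\le C|I|\big(d2^{2j\nu}+|I|2^j\big). \tag{5.9}$$

Suppose that $|I|\le m$ and $m\ge2^j$. For martingale differences $\Delta_t$, Rosenthal's inequality [9, Theorem 2.12] states that
$$\mathrm E\Big(\sum\Delta_t\Big)^4\le C\,\mathrm E\Big(\sum\mathrm E(\Delta_t^2\mid\text{past})\Big)^2+C\sum\mathrm E\Delta_t^4.$$
Applying it to each coordinate, and then using Minkowski's inequality, we get $(\mathrm E|M_I|^4)^{1/2}\le Cmd2^{2j\nu}$. Now $(|S_I|-Cm2^{j/2})_+\le|M_I|$. So for any vector $S$ distributed as $S_I$ and any event $\mathcal E$,
$$\mathrm E|S|^2\mathbf 1_{\mathcal E}\le C\big(m^22^j\,\mathrm P(\mathcal E)+md2^{2j\nu}\,\mathrm P(\mathcal E)^{1/2}\big).$$
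The vectors $S_I$ are functions of the observations. Berbee's lemma and the Cauchy–Schwarz inequality therefore give, for intervals $I,I'$ of length at most $m$ and at distance at least $m$,
$$|\mathrm E\langle S_I,S_{I'}\rangle|\le C\big(m^22^j\beta_m+md2^{2j\nu}\beta_m^{1/2}\big). \tag{5.10}$$

For each $m=2^j,2^{j+1},\dots$, partition $\{1,\dots,t\}$ into consecutive intervals of length $m$, the last one possibly shorter. Every pair of indices falls under exactly one of two cases.

- The indices lie in equal or adjacent intervals of length $2^j$.
- For a unique $m<t$, their intervals of length $m$ are distinct and nonadjacent, while their intervals of length $2m$ are equal or adjacent.

At each scale, an interval has at most three partners of these kinds. Using (5.9) in the first case and (5.10) in the second, we obtain
$$t^{-1}\mathrm E|S_{\{1,\dots,t\}}|^2\le C\big(d2^{2j\nu}+2^{2j}\big)+C\sum_{m\le t,\ m\text{ dyadic}}\big(2^jm\beta_m+d2^{2j\nu}\beta_m^{1/2}\big).$$
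By monotonicity, the dyadic sum of $m\beta_m$ is at most $2\sum_{m\le t}\beta_m$. Take $t=q$ and $t=\ell$, and use (5.1) and $\nu\ge1$. $\square$

**Proof of the upper bound in Theorem 2.** Apply Lemma 3 to the first $d$ eigenvectors of $\Gamma$. It shows that the $d$-th largest eigenvalue is at most $C(K^{2\nu}+Kn\varepsilon_n^2/d)$. Hence
$$n^{-1}(\operatorname{tr}\Gamma^2)^{1/2}\le C\big(K^{2\nu+1/2}/n+K\varepsilon_n^2\big).$$
Lemma 3 with $d=1$, together with (2.1) and $s>1/2$, gives
$$n^{-1/2}\langle\Gamma P_Jf,P_Jf\rangle^{1/2}\le C\sum_{j\le J}2^{-js}\big(2^{j\nu}n^{-1/2}+2^{j/2}\varepsilon_n\big)\le C\big(\varepsilon_n+n^{-1/2}K^{\nu+1/4-s}\big).$$
Our choice of $K$ satisfies $K^{-2s}\asymp\rho_n^{\rm c}$ and $K^{2s+2\nu+1/2}\le Cn$. Also $K\varepsilon_n^2\le C(\rho_n^{\rm c})^{2-1/(2s)}\le C\rho_n^{\rm c}$. Every term in Lemma 1 is therefore at most $C\rho_n^{\rm c}$. $\square$

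### 5.2. Construction of the least favourable models

We use Le Cam's method [15, Chapter 2]. Let $P_0$ be the law of the sample in a model with functional $Q_0$. Let $\bar P$ be a mixture of the laws of the sample in models whose functionals all differ from $Q_0$ by at least $\Delta$. If $P_0$ and $\bar P$ are at total variation distance at most $1/2$, then for every estimator,
$$\text{risk under }P_0+\text{maximal risk over the mixed models}\ \ge\ \Delta/4. \tag{5.11}$$
By Pinsker's inequality, it suffices that $\mathrm{KL}(\bar P,P_0)\le1/2$.

From now on, $N$ denotes a number of hidden chains. Let $p_1,\dots,p_N>0$ with $p=\sum_kp_k\le1/2$. Let $m_1,\dots,m_N\in[1,n]$ and $\theta\in[-1,1]^N$.

**LEMMA 4.** *There is a stationary sequence $(\sigma_t)$ with values in $\{0\}\cup\{(k,\pm):k\le N\}$ such that*
$$\mathrm P(\sigma_t=(k,\pm))=p_k(1\pm\theta_k)/2,\qquad \mathrm P(\sigma_t\neq0\text{ for some }1\le t\le n)\le4\sum_k\frac{np_k}{m_k}.$$
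*It is i.i.d. if all $m_k$ equal 1. Suppose that, given $(\sigma_t)$, the $Z_t$ are independent with laws $G_{\sigma_t}$. Then*
$$\beta_m\le4\sum_kp_k(1-1/m_k)^m\qquad(m\ge1). \tag{5.12}$$
*If the laws $G_\sigma$ do not depend on $\theta$, the laws $P_\theta$ of the sample satisfy*
$$\mathrm{KL}(P_\theta,P_0)\le4\sum_k\frac{np_k}{m_k}\theta_k^2,\qquad \mathrm{KL}(\bar P_\theta,P_0)\le8\sum_k\Big(\frac{np_k}{m_k}\Big)^2\theta_k^4. \tag{5.13}$$
*Here $\bar P_\theta$ is the average of $P_\theta$ over all changes of sign of the coordinates of $\theta$.*

**Proof.** Let $\bar p_k=p_k/(1-\sum_{l<k}p_l)\le2p_k$. Take $N$ independent stationary Markov chains on $\{0,+,-\}$. At each step, with probability $1/m_k$, chain $k$ is redrawn from the law
$$\big(1-\bar p_k,\ \bar p_k(1+\theta_k)/2,\ \bar p_k(1-\theta_k)/2\big).$$
Otherwise it stays where it is. Let $\sigma_t$ be the index and the value of the first chain that is nonzero at time $t$, with $\sigma_t=0$ if there is none. Since $\bar p_k\prod_{l<k}(1-\bar p_l)=p_k$, the marginal law is as stated.

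Chain $k$ has $m$-th mixing coefficient at most $2\bar p_k(1-1/m_k)^m$. These coefficients are subadditive over independent chains, and independent randomization does not increase them. This proves (5.12).

Let $D_k$ be the number of nonzero draws of chain $k$ during $\{1,\dots,n\}$, where its value at time 1 counts as a draw. This is a sum of independent Bernoulli variables, so
$$\mathrm ED_k\le4np_k/m_k,\qquad \mathrm E\binom{D_k}2\le(\mathrm ED_k)^2/2 .$$
The first inequality bounds the probability of leaving state 0.

The redrawing times and the pattern of zeros have a law free of $\theta$. Given them, the nonzero draws are independent signs, with mean $\theta_k$ in chain $k$. The sample is obtained from all these variables through a kernel free of $\theta$. Each sign contributes at most $\theta_k^2$ to the divergence, which gives the first bound in (5.13).

Under the mixture, the signs of different chains remain conditionally independent. Those of chain $k$ contribute at most
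$$\ln(1+\chi^2)=\ln\sum_{l\ge0}\binom{D_k}{2l}\theta_k^{4l}\le\ln(1+\theta_k^4)^{\binom{D_k}2}\le\binom{D_k}2\theta_k^4 .$$
The first inequality holds because splitting a set of size $2l$ into $l$ pairs is an injective operation. Taking expectations gives the second bound. $\square$

We now build models (1.1) on this hidden sequence. We work on the logarithmic scale, where $-\ln\xi_t$ has density $\gamma(y)=y^{\nu-1}e^{-y}/(\nu-1)!$ on $(0,\infty)$. Let $\Lambda=(1+d/dx)^\nu$, so that $\gamma*\Lambda u=u$ for smooth compactly supported $u$.

For smooth $v$ supported in $[4,7]$ with $\int v=0$, put
$$f[v](x)=1+v(-\ln x)/x.$$
If $\|v\|_\infty\le e^{-7}$, this is a density, and its image under $-\ln$ is $e^{-x}+v(x)$. Moreover,
$$Q_{f[v]}=1+\int v^2(x)e^x\,dx,\qquad [f[v]-1]_K\le C[v]_K. \tag{5.14}$$

Fix a smooth probability density $\chi$ supported in $[1,2]$. Let $\check\chi(x)=\chi(-x)$, $\omega=\chi*\check\chi$ and $Au=u-\omega*u$. The operator $A$ commutes with $\Lambda$. If $u$ is supported in $[5,6]$, then $Au$ is supported in $[4,7]$ and has integral zero.

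**LEMMA 5.** *There is $c_1>0$, depending only on $\nu$ and $\chi$, with the following property. Let $u_1,\dots,u_N$ be smooth probability densities supported in $[5,6]$, and put $U_\theta=\sum_kp_k\theta_ku_k$. Let $v_0$ be smooth, supported in $[4,7]$, with $\int v_0=0$. Suppose that*
$$\|v_0\|_\infty\le c_1,\qquad\Big\|\sum_kp_ku_k\Big\|_\infty\le\frac12,\qquad\|\Lambda U_\theta\|_\infty\le1. \tag{5.15}$$
*Then there is a model (1.1) with density*
$$f_\theta=f[v_0+c_1A\Lambda U_\theta]$$
*that has the stationarity and independence properties defining $\mathcal I_a$. Its observations have the structure of Lemma 4, with laws $G_\sigma$ free of $\theta$. If all $m_k$ equal 1, the pairs $(X_t,\xi_t)$ are i.i.d.*

**Proof.** For a function of $(x,y)$, call its *three marginals* its images under the maps $x$, $y$ and $x+y$. For $u$ supported in $[5,6]$, define
$$Lu(x,y)=\big[u(x+y)-(u*\check\chi)(x)\big]\chi(y),\qquad L'u(x,y)=\big[u(x)-(u*\chi)(x+y)\big]\chi(y).$$
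Both are supported in $[3,7]\times[1,2]$ and bounded by $2\|\chi\|_\infty\|u\|_\infty$. Direct integration shows that the three marginals of $Lu$ are $(0,0,Au)$ and those of $L'u$ are $(Au,0,0)$.

Let $h_0=e^{-x}+v_0$, $h_\theta=h_0+c_1A\Lambda U_\theta$ and $g_0=h_0*\gamma$. Define
$$\pi_{(k,-)}=\pi:=h_0\otimes\gamma+c_1L'\Lambda U_\theta,\qquad \pi_{(k,+)}=\pi+2c_1Lu_k,$$
$$\pi_0=\pi+\frac1{1-p}\Big(h_\theta\otimes\gamma-\pi-c_1\sum_kp_k(1+\theta_k)Lu_k\Big).$$

These functions are nonnegative if $c_1$ is small. Indeed, $h_0\otimes\gamma$ is bounded below on $[3,7]\times[1,2]$, and $Lu_k\ge-\|\chi\|_\infty^2$. By (5.15), every other correction is at most $Cc_1\,h_0\otimes\gamma$ in absolute value.

Each $\pi_\sigma$ has first two marginals $h_\theta$ and $\gamma$. Since $h_\theta*\gamma=g_0+c_1AU_\theta$, the third marginals in the states $(k,-)$, $(k,+)$ and $0$ are
$$g_0,\qquad g_0+2c_1Au_k,\qquad g_0-\frac{c_1}{1-p}\sum_kp_kAu_k. \tag{5.16}$$
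None of them depends on $\theta$. By the definition of $\pi_0$, we also have
$$\sum_\sigma\mathrm P(\sigma_t=\sigma)\,\pi_\sigma=h_\theta\otimes\gamma.$$

Given the hidden sequence, draw the pairs $(-\ln X_t,-\ln\xi_t)$ independently from $\pi_{\sigma_t}$. The last identity shows that $X_t$ and $\xi_t$ are independent. The first two marginals do not depend on the state, so $(X_t)$ and $(\xi_t)$ are each i.i.d. For the same reason, the pair $(X_t,\xi_t)$ is independent of $(\xi_u)_{u\ne t}$, and also of $(X_u)_{u\ne t}$. The remaining independence properties follow. $\square$

### 5.3. Lower bounds

Fix a smooth probability density $\zeta$ supported in $(0,1)$. The *bump* on an interval $[x,x+1/K]\subset[5,6]$ is the function $K\zeta(K(\cdot-x))$. Here $K\ge1$ need not be a power of 2.

Let $U=\sum_k\kappa_ku_k$, where the $u_k$ are bumps on intervals of length $1/K$ with disjoint interiors, and let $|\kappa|$ be the Euclidean norm. Then $\|U^{(l)}\|=\|\zeta^{(l)}\|K^{l+1/2}|\kappa|$. By (2.2), (5.14) and $s>1/2$,
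$$\|f[A\Lambda U]-1\|_s+\|\Lambda U\|_\infty\le CK^{s+\nu+1/2}|\kappa|. \tag{5.17}$$
For large $K$ we have $\|\Lambda U\|\ge cK^{\nu+1/2}|\kappa|$, whereas $\|\omega*\Lambda U\|\le\|\Lambda\omega\|_1\|U\|\le CK^{1/2}|\kappa|$. Hence, for large $K$,
$$Q_{f[A\Lambda U]}-1\ge cK^{2\nu+1}|\kappa|^2. \tag{5.18}$$

Below, $\delta>0$ is a small constant. In each construction we check the following:

- the mixing bound (5.12) is at most $C\delta m^{-a}$, or has sum at most $C\delta$ when $a=\Sigma$;
- the relevant divergence in (5.13) is at most $C\delta$;
- the three quantities in (5.15), as well as $\|f_0-1\|_s$ and $\|f_\theta-1\|_s$, are at most $C\delta$ for large $n$.

For small $\delta$, the models then belong to $\mathcal I_a$ and (5.11) applies. After $\delta$ has been fixed, $c$ may depend on it.

If $v_0=0$ and $U_\theta=\sum_k\kappa_ku_k$ is as above with $K\to\infty$, then (5.17) and (5.18) show that
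$$|\kappa|\asymp\delta K^{-(s+\nu+1/2)}\quad\text{gives}\quad \|f_\theta-1\|_s+\|\Lambda U_\theta\|_\infty\le C\delta\ \text{ and }\ \Delta\ge cK^{-2s}. \tag{5.19}$$
We also use the elementary bound
$$\sum_{i\in\mathbb Z}2^{-i}\exp(-m2^{-i/a})\le Cm^{-a}. \tag{5.20}$$

**Proof of the lower bounds in Theorem 1.**

*Step 1: the bounds of independent data.* Let $u$ be the bump on $[5,6]$. Take
$$N=1,\quad m_1=1,\quad p_1=\delta,\quad\theta=n^{-1/2},\quad v_0=\delta A\Lambda u.$$
The Fourier transform of $A\Lambda u$ is a product of nonzero analytic functions, so $A\Lambda u\ne0$. By (5.14),
$$Q_{f_\theta}-Q_{f_0}\ge2c_1\delta^2n^{-1/2}\int(A\Lambda u)^2e^x\,dx.$$
This gives the lower bound $cn^{-1/2}$.

Next take an integer $K\asymp n^{1/(2s+2\nu+1/2)}$ and $N=K$ bumps on intervals tiling $[5,6]$. Put
$$v_0=0,\qquad m_k=1,\qquad p_k=\delta/K,\qquad\theta_k^2=\sqrt K/n,$$
and use the mixture $\bar P_\theta$. Its divergence is at most $8\delta^2$, and $|\kappa|^2=\delta^2K^{-1/2}/n$. So (5.19) gives the lower bound $cn^{-4s/(4s+4\nu+1)}$.

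All models in this step belong to $\mathcal P_{\rm ind}$. This settles the case $a>2$, and the case $s>s_*$ for $a>1$.

*Step 2: $1<a<2$ and $s<s_*$.* Use one bump, with $K=n^{1/(2s+2\nu+1/a)}$, and take
$$v_0=0,\qquad p_1=\delta/K,\qquad m_1=K^{1/a},\qquad\theta^2=K^{1+1/a}/n\le1.$$
Then $\beta_m\le4\delta m_1^{-a}e^{-m/m_1}\le C\delta m^{-a}$, and the divergence is at most $4\delta$. Since $p_1\theta=\delta K^{-(s+\nu+1/2)}$, (5.19) gives the claim.

*Step 3: $a=2$ and $s<s_*$.* Take an integer $K$ with $K^{2s+2\nu+1/2}\asymp n/\sqrt{\ln n}$, and $K$ bumps on intervals tiling $[5,6]$. Put $v_0=0$ and, for $1\le k\le K$,
$$p_k=\delta/K,\qquad m_k=\sqrt{K/k},\qquad\theta_k^2=\frac{m_k^2}{n}\sqrt{\frac K{\ln K}}\le1.$$
Then
$$\beta_m\le4\delta\int_0^\infty e^{-m\sqrt x}\,dx=8\delta m^{-2},\qquad \mathrm{KL}(\bar P_\theta,P_0)\le\frac{8\delta^2}{\ln K}\sum_{k\le K}\frac1k\le C\delta^2.$$
Also $|\kappa|^2\asymp\delta^2K^{-1/2}\sqrt{\ln K}/n$. So (5.19) gives the claim.

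*Step 4: $a=\Sigma$ or $a\le1$, and $s\ne s_*$.* Choose the hidden chains as follows.

- If $a=\Sigma$, take $N=1$, $m_1=\sqrt n$, $p_1=\delta/\sqrt n$ and $\theta=1$.
- If $a<1$, take $N=1$, $m_1=n^{1/(a+1)}$, $p_1=\delta m_1^{-a}$ and $\theta=1$.
- If $a=1$, let $m_1,\dots,m_N$ be the powers of 2 in $[n^{1/3},n^{1/2}]$, and take $p_k=\delta/m_k$ and $\theta_k=m_k/\sqrt{nN}$.

In each case the mixing condition follows from (5.12), using (5.20) when $a=1$. The divergence is at most $4\delta$, and
$$\kappa:=\sum_kp_k\theta_k\asymp\delta\varepsilon_n,\qquad p\le C\varepsilon_n^{2/3}. \tag{5.21}$$
Give all the chains the same bump $u$, of width $1/K$ with $K\le C\varepsilon_n^{-1/2}$. Then $U_\theta=\kappa u$ and $\|\sum_kp_ku_k\|_\infty\le CpK\to0$.

For $s<s_*$, take $K=\varepsilon_n^{-1/(s+\nu+1/2)}$ and $v_0=0$, and apply (5.19). For $s>s_*$, take $K=1$ and $v_0=\delta A\Lambda u$. As in Step 1, this gives $\Delta\ge c\varepsilon_n$.

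*Step 5: the critical smoothness.* Here the base density must be rough. Let $x_0=11/2$. For a fixed smooth function $\varrho$, specified below, and an integer $J$, put
$$F(x)=(-1)^\nu\sum_{i=2}^J2^{-i(s-1/2)}\varrho\big(2^i(x-x_0)\big),\qquad v_0=\delta A(e^{-x}F).$$
In both cases below, $F$ is supported in $[5,6]$. Its $i$-th term $F_i$ satisfies $[F_i]_{2^i}\le C2^{-is}$. So (2.2) and (5.14) give $\|f[v_0]-1\|_s\le C\delta$. Also $\|F\|_\infty\le C$, so $\|v_0\|_\infty\le C\delta$.

Let $\Lambda^*=(1-d/dx)^\nu$. For any smooth probability density $u$ supported in $[5,6]$,
$$\int v_0\,(A\Lambda u)\,e^x\,dx=\delta\Big(\int u\,\Lambda^*F+O(1)\Big), \tag{5.22}$$
uniformly in $u$ and $J$. Indeed, the term not containing $\omega$ is $\delta\int F\Lambda u=\delta\int u\Lambda^*F$. In each of the other terms, all derivatives can be moved onto $\omega$ and the exponential. By (5.14),
$$Q_{f_\theta}-Q_{f_0}\ge2c_1\sum_kp_k\theta_k\int v_0\,(A\Lambda u_k)\,e^x\,dx. \tag{5.23}$$

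*(i) The case $a=\Sigma$ or $a\le1$, with $s=\nu+1/2$.* Let $\varrho$ be supported in $(-1,1)$ and equal to $x^\nu/\nu!$ on $[-1/2,1/2]$. Take $K=2^{J+1}\asymp\varepsilon_n^{-1/(2\nu+1)}$. Use the chains of Step 4 with the bump on $[x_0,x_0+1/K]$. The right side of (5.17) is then at most $C\delta$.

On this interval, $F=(-1)^\nu(J-1)(x-x_0)^\nu/\nu!$. Hence $\Lambda^*F=(J-1)(1+O(1/K))$ there. By (5.21)–(5.23),
$$\Delta\ge c\,\varepsilon_nJ\asymp\varepsilon_n\ln n.$$

*(ii) The case $1<a\le2$, with $s=\nu+1/(2a)$.* Let $\varrho$ be supported in $(1,2)$, with $\varrho^{(\nu)}=1$ on $[5/4,3/2]$. The terms of $F$ now have disjoint supports. Take $2^J\asymp n^{1/(4\nu+4)}$. For $J/2<i\le J$, let $u_i$ be the bump on $x_0+2^{-i}[5/4,3/2]$, and put
$$p_i=\delta2^{-i},\qquad m_i=2^{i/a},\qquad\theta_i=2^{i(1+1/a)/2}/\sqrt{nJ}\le1.$$
The mixing condition follows from (5.20), and the divergence is at most $4\delta$. The supports of the $u_i$ are disjoint, so $\|\sum_ip_iu_i\|_\infty\le C\delta$. Applying (5.17) to each bump separately bounds the contribution of $U_\theta$ by $CJn^{-1/2}2^{J(2\nu+1)}$, which tends to zero.

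On the support of $u_i$, we have $\Lambda^*F=2^{i(1-1/a)/2}(1+O(2^{-i}))$. This dominates the $O(1)$ term in (5.22), since $a>1$ and $i>J/2$. As $p_i\theta_i=\delta2^{-i(1-1/a)/2}/\sqrt{nJ}$, inequality (5.23) gives
$$\Delta\ge c\sqrt{J/n}\asymp\sqrt{\ln n/n}.$$

All entries of the table are now covered. Theorem 1 is proved. $\square$

**Proof of the lower bound in Theorem 2.** The models of Step 1 lie in $\mathcal P_{\rm ind}\subset\mathcal C_a$. They give the lower bound $c(n^{-1/2}\vee n^{-4s/(4s+4\nu+1)})$, and hence also the assertion on $\mathcal P_{\rm ind}$.

It remains to obtain $c\varepsilon_n$ for $a\le1$. Fix a nonzero smooth function $v$ supported in $[4,7]$, with $\int v=0$. Use the chains of Step 4. Given the hidden sequence, draw the $X_t$ independently, from $f[\delta v]$ in state $0$ and from $f[\delta v\pm\delta v]$ in state $(k,\pm)$. Let $(\xi_t)$ be i.i.d. and independent of everything else.

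For small $\delta$ these models belong to $\mathcal C_a$, and Lemma 4 applies. The marginal density is $f[\delta v]$ under $P_0$ and $f[(1+\kappa)\delta v]$ under $P_\theta$. By (5.14) and (5.21), $\Delta\ge c\varepsilon_n$. $\square$

**Proof of Proposition 2.** Let $u$ be a bump of width $1/K$, with $K=n^{1/(2s+2\nu+1)}$. Apply Lemma 5 with
$$N=1,\quad m_1=\sqrt n,\quad p=\delta/\sqrt n,\quad\theta=1,\quad v_0=-c_1pA\Lambda u.$$
Condition (5.15) holds for small $\delta$, by (5.17) and because $pK\to0$. The resulting model has $f_\theta\equiv1$ and belongs to $\mathcal I_\Sigma$.

By (5.16), in state $0$ the variable $-\ln Z_t$ has density
$$\gamma*(e^{-x}-\kappa A\Lambda u),\qquad\kappa=c_1p\,\frac{2-p}{1-p}.$$
This is the density of $-\ln Z_t$ in the model with i.i.d. pairs and $f=f[-\kappa A\Lambda u]$. By (5.17) and (5.18), that model belongs to $\mathcal P_{\rm ind}$ and satisfies $Q_f-1\ge cK^{-2s}$.

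With probability at least $1-4\delta$, the hidden sequence stays in state $0$ throughout the sample. The two sample laws are therefore at total variation distance at most $4\delta$, and (5.11) concludes the proof. $\square$

**Proof of Remark 3.** The dependent models used for $a=\Sigma$ and $s\le\nu+1/2$ have $N=1$, $p=\delta/\sqrt n$ and $K\le Cn^{1/4}$. Let $g_\sigma$ be the densities in (5.16) and let $\bar g$ be their stationary average. On the logarithmic scale, the density of $(Z_0,Z_m)$ minus the product of its marginals is
$$(1-1/m_1)^m\sum_\sigma\mathrm P(\sigma_0=\sigma)\,(g_\sigma-\bar g)\otimes(g_\sigma-\bar g).$$
This function is supported in $[4,7]^2$ and bounded by $CpK^2\le C\delta$. The bound is preserved, up to a constant, on returning to the original scale. $\square$
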